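# When Do Variance-Optimal Baselines and Adaptive Learning Rates Compose? A Sharp Threshold for Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

OBLR-PO combines a score-norm-weighted leave-one-out baseline with a learning rate that is computed from the signal-to-noise ratio (SNR) of the current batch and clamped to a band. We ask whether the combination converges on problems where each component converges alone. For problems in which some parameter direction ranks correct responses above incorrect ones, we find the exact condition. Every leave-one-out baseline has an *imbalance* $\Lambda$, and training reaches perfect accuracy under every rate rule in the band if and only if $\eta_{\max}/\eta_{\min}\le 1+1/\Lambda$. RLOO is the only baseline that tolerates every band. The score-norm-weighted baseline has the smallest possible threshold, $(G-1)/(G-2)$ for groups of size $G$. Above it, with large batches, the SNR rule itself can drive accuracy to its global infimum. With the published group size, batch size and band, we construct a problem on which either component raises accuracy from 45% to 100%, while the combination lowers it to 10% with probability arbitrarily close to one. Clamping the baseline restores convergence and has asymptotically the least variance among all baselines that do so.

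## 1 Introduction

A policy-gradient step in reinforcement learning with verifiable rewards (RLVR) requires a baseline and a learning rate. Huang, Sheng and Zheng [1] derive both from one upper bound on the loss. Their baseline weights the other rewards in a group by squared score norms, and their learning rate increases with the gradient SNR. They present the two as separate modules and combine them in the algorithm OBLR-PO.

Their convergence theorem uses the population SNR, whereas the algorithm estimates the SNR from the batch that also supplies the gradient. Such a dependence can bias stochastic gradient methods in general. RLVR, however, has structure that can make it harmless. If a direction ranks correct responses above incorrect ones, then no RLOO update ever moves against that direction, whatever its step size. The weighted baseline is also harmless at a fixed rate, because it is unbiased. This raises two questions. When each module converges alone, does their combination converge? If not, how much variance reduction is compatible with a given amount of rate adaptation?

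A small example shows the difficulty. Take one parameter and three responses with scores $2,1,-10$ and probabilities $0.1,0.8,0.1$, of which only the first is correct. Consider a group with one copy of the first response and seven of the second. RLOO returns the gradient $1/8$, but the weighted baseline returns $(2-7\cdot0.4)/8=-1/10$. The weighted estimator recovers its positive mean on groups that contain the large score. If such groups are rare, the SNR rule treats them as noise and gives them the smallest step.

We prove the following results.

- We introduce the imbalance $\Lambda$ of a baseline. It is zero only for RLOO and takes its largest possible value, $G-2$, for the weighted baseline (Section 4.1).
- We prove almost sure convergence to perfect accuracy when the band ratio is at most $1+1/\Lambda$, with no restriction on the size of the rates (Section 4.2).
- We show that this threshold is sharp for every baseline, and that OBLR-PO with its published batch shape and band can converge to the worst accuracy in the policy class (Section 4.3).
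- We determine the least asymptotic variance compatible with a given band and attain it by clamping the baseline (Sections 4.4 and 5).

## 2 Related Work

**Baselines in Policy Optimization.** The score-norm-weighted baseline is classical [2]. Hao et al. [3] approximate its weights by response lengths, and [1] uses exact norms in a leave-one-out form. RLOO is due to Kool et al. [4], and Zhou et al. [5] study its pairwise structure as a U-statistic.

The closest negative result is that of Chung et al. [6]. They show that stochastic *natural* policy gradient with the minimum-variance baseline can commit to a suboptimal arm with positive probability. Their updates have unbounded variance, while ours are ordinary gradient steps with bounded scores. Decugis et al. [7] observe that advantages with nonzero sum interact with Adam to move unsampled tokens. Schwab [8] gives local conditions under which length normalization, which is already biased at a fixed rate, reverses the expected update. These works do not determine how much rate adaptation a baseline tolerates.

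**Batch-Dependent Learning Rates.** SNR-based rates appear in [9]. Li and Orabona [10] show that correlation between the rate and the gradient can reverse the expected step, and they avoid it by delaying the rate.

The closest positive result is that of Curtis, Scheinberg and Shi [11]. They split a directional derivative into its positive and negative parts and obtain a sufficient bound on the ratio of the largest to the smallest rate. We borrow this split. Their ratio depends on the noise moments, and their guarantee for a fixed band leaves a residual error. In our setting the ratio depends on the baseline alone, leaves no residual error, and is necessary as well as sufficient.

**Global Convergence.** Order-preserving features were introduced by Mei et al. [12]. Convergence at arbitrary constant rates is known for tabular bandits [13] and, under conditions on the features, for log-linear bandits [14]. We use an ordering condition of the same kind, and we allow the rate to be chosen after the batch is seen.

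## 3 Problem Setup

### 3.1 Objective Function

There are finitely many queries $q$, drawn from a distribution $D$ of full support, and finitely many responses $o$. The reward is $R=F(q,o)\in\{0,1\}$, and each query has both correct and incorrect responses. The policy $\pi_\theta$, $\theta\in\mathbb R^d$, is positive and continuously differentiable. Its score $S=\nabla_\theta\log\pi_\theta(o|q)$ satisfies $\|S\|\le B$. We maximize the accuracy
$$J(\theta)=\mathbb E_{q\sim D}\,p_q(\theta),\qquad p_q(\theta)=\mathbb E_{o\sim\pi_\theta(\cdot|q)}F(q,o).$$
The KL coefficient is zero except in Theorem 4. We write $x_\pm=\max(\pm x,0)$ and $s=\|S\|^2$. When a baseline is computed, a vanishing $s$ is replaced by a fixed positive number.

### 3.2 Baselines

A group consists of $G\ge3$ independent responses to one query. A *baseline rule* $b$ is a symmetric continuous function of $G-1$ pairs $(R_j,s_j)\in\{0,1\}\times(0,\infty)$, with value between the smallest and the largest $R_j$. It defines
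$$b_i=b\big((R_j,s_j)_{j\ne i}\big),\qquad A_i=R_i-b_i,$$
and the group gradient $\frac1G\sum_iA_iS_i$. This is unbiased for $\nabla p_q$, since $S_i$ has mean zero and is independent of $b_i$.

RLOO and the variance-optimal baseline of [1] are, respectively,
$$m_i=\frac1{G-1}\sum_{j\ne i}R_j,\qquad b^{\rm opt}_i=\frac{\sum_{j\ne i}s_jR_j}{\sum_{j\ne i}s_j}.$$
For $\lambda\ge0$ we also define the *clamped baseline*
$$b_i^\lambda=\operatorname{clamp}\big(b_i^{\rm opt},\ m_i-\lambda(1-m_i),\ m_i+\lambda m_i\big).\tag{1}$$
It lies between $m_i$ and $b_i^{\rm opt}$, so it is a baseline rule.

### 3.3 Online Gradient Ascent

Each step draws $N$ independent queries, averages their group gradients $g_1,\dots,g_N$ into $\hat g_t$, and sets $\theta_{t+1}=\theta_t+\eta_t\hat g_t$. Fix $0<\eta_{\min}\le\eta_{\max}$ and put $\kappa=\eta_{\max}/\eta_{\min}$. A *band rule* is any choice of $\eta_t\in[\eta_{\min},\eta_{\max}]$ based on the past and the current batch.

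For $N\ge2$, we take the SNR estimator of [1, Appendix D.2] with one group per micro-batch, equal response lengths and no numerical floor:
$$\widehat{\rm SNR}=\frac{(\|\hat g\|^2-\hat V/N)_+}{G\hat V},\qquad \hat V=\frac1{N-1}\sum_j\|g_j-\hat g\|^2.$$
The *SNR rule* is $\eta=\operatorname{clamp}(\eta_0c,\eta_{\min},\eta_{\max})$, where
$$c=\frac{N\,\widehat{\rm SNR}}{1+N\,\widehat{\rm SNR}}=\frac{(N\alpha-1)_+}{(N\alpha-1)_++G(1-\alpha)},\qquad \alpha=\frac{\|\sum_jg_j\|^2}{N\sum_j\|g_j\|^2}.\tag{2}$$
The second expression for $c$ is defined unless all $g_j$ vanish, in which case the rate is irrelevant. We allow any $\eta_0\ge\eta_{\max}$, so that the whole band is reachable. OBLR-PO is the SNR rule with the baseline $b^{\rm opt}$.

### 3.4 Assumptions

A vector $w$ *orders the responses at $\theta$ with margin $\gamma\ge0$* if
$$\langle w,S(q,o^+)-S(q,o^-)\rangle\ge\gamma$$
for every query $q$, correct response $o^+$ and incorrect response $o^-$. The RLOO group gradient equals
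$$\frac1{G(G-1)}\sum_{R_i=1,\,R_j=0}(S_i-S_j).$$
Hence ordering with margin zero holds exactly when no RLOO update can move against $w$.

**Assumption 1 (Monotone Problem).** There is a unit vector $w$ with the following property. For every $a\in\mathbb R$ there is $\gamma_a>0$ such that, on the half-space $\langle w,\theta\rangle\ge a$, the vector $w$ orders the responses with margin $\gamma_a$ and $p_q(\theta)\ge\gamma_a$ for all $q$.

**Assumption 2 (Separable Log-Linear Problem).** There is one query, $\pi_\theta(o)\propto e^{\langle\theta,\phi(o)\rangle}$, and some unit vector orders the responses with margin $\gamma>0$.

These assumptions are alternatives. The first allows many queries and nonlinear policies with shared parameters. The second includes the tabular softmax bandit.

## 4 Main Results

### 4.1 The Imbalance of a Baseline

Let $\bar A=\frac1G\sum_iA_i$. The *imbalance* of $b$ is
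$$\Lambda(b)=\sup_P\max\left\{\frac{\mathbb E\bar A_-}{p},\ \frac{\mathbb E\bar A_+}{1-p}\right\}.$$
Here the pairs $(R_i,s_i)$ are independent draws from a finitely supported law $P$ with $p=P(R=1)\in(0,1)$.

**Theorem 1 (Imbalance).** *Every baseline rule has $0\le\Lambda\le G-2$, and $\Lambda=0$ only for RLOO. For $0\le\lambda\le G-2$ we have $\Lambda(b^\lambda)=\lambda$. Moreover $b^{\rm opt}=b^{G-2}$, so $\Lambda(b^{\rm opt})=G-2$.*

The imbalance bounds the harm that a band rule can do, whatever the variance of the scores.

**Theorem 2 (Drift Bound).** *Suppose $w$ orders the responses at $\theta$ with margin $\gamma\ge0$. Every band rule satisfies*
$$\mathbb E[\eta\langle w,\hat g\rangle]\ge\eta_{\min}\big(1-(\kappa-1)\Lambda\big)\langle w,\nabla J\rangle.\tag{3}$$
*If $(\kappa-1)\Lambda\le1$, it also satisfies*
$$\mathbb E[\eta\langle w,\hat g\rangle]\ge\eta_{\min}\,\gamma\,\mathbb E_q[p_q(1-p_q)].\tag{4}$$

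Appendix A.1 proves both theorems.

### 4.2 Convergence Up to the Threshold

**Theorem 3 (Convergence).** *Let $(\kappa-1)\Lambda(b)\le1$. Under either Assumption 1 or Assumption 2, for every batch size, band rule and initial point, $J(\theta_t)\to1$ almost surely. Under Assumption 1 we also have, almost surely,*
$$\frac1T\sum_{t<T}\big(1-J(\theta_t)\big)=O\!\left(\frac{\log T}{T}\right).$$

In particular, each module of OBLR-PO converges alone. The weighted baseline at a fixed rate has $\kappa=1$, and RLOO with the SNR rule has $\Lambda=0$.

The constant $G-2$ also gives a guarantee for the KL-regularized objective of [1].

**Theorem 4 (KL Regularization).** *Let $\pi_\theta(o|q)\propto\pi_{\rm ref}(o|q)e^{\langle\theta,\phi(q,o)\rangle}$ and $\beta>0$. Let the reward be real-valued, of the form $F(q,o)=\beta\langle\theta^*,\phi(q,o)\rangle+f(q)$. Apply $b^{\rm opt}$ to $R=F-\beta\log(\pi_\theta/\pi_{\rm ref})$. If*
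$$\underline\eta:=\eta_{\min}\big(1-(\kappa-1)(G-2)\big)>\beta GB^2\eta_{\max}^2,$$
*then under every band rule $\pi_{\theta_t}$ converges almost surely to the optimal policy $\pi_{\theta^*}$.*

Appendix A.2 proves both theorems.

### 4.3 Collapse Beyond the Threshold

Let $0<p_*<p_0<1$. We say that an algorithm *collapses from $p_0$ to $p_*$* if, for every $\delta>0$, there are a monotone problem and an initial point such that
$$J(\theta_0)=p_0,\qquad \inf_\theta J(\theta)=p_*,\qquad \Pr\big(J(\theta_t)\to p_*\big)\ge1-\delta.$$
It *collapses* if this holds for some $p_*<p_0$. The problems we construct have one query and two parameters, and $\log\pi_\theta$ has bounded first and second derivatives.

**Theorem 5 (Sharpness).**

*(a) If $(\kappa-1)\Lambda(b)>1$, then $b$ collapses under some band rule with $N=1$.*

*(b) If $b$ is not RLOO, then for every sufficiently large $\kappa$ it collapses under the SNR rule for all large $N$.*

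*(c) For $b^\lambda$ with $0<\lambda\le G-2$, the conclusion of (b) holds for every $\kappa>1+1/\lambda$.*

Thus $\kappa\le1+1/\Lambda$ is necessary and sufficient for convergence on all monotone problems, for all batch sizes and band rules.

| Baseline | Imbalance | Largest safe $\kappa$ |
|---|---|---|
| RLOO | $0$ | no limit |
| Clamped, $b^\lambda$ | $\lambda$ | $1+1/\lambda$ |
| Variance-optimal, $b^{\rm opt}$ | $G-2$ | $(G-1)/(G-2)$ |

The experiments in [1] use $G=8$, $N=32$ and the band $[0.007,0.02]$. Their ratio is $20/7$, while the threshold is $7/6$.

**Theorem 6 (Collapse of OBLR-PO).**

*(a) Let $\kappa>1$ and $0<p_*<p_0<1$. If $\sum_{j=0}^{G-2}(1-p_0)^j>\kappa/(\kappa-1)$, then OBLR-PO collapses from $p_0$ to $p_*$ for all large $N$.*

*(b) With $G=8$, $N=32$ and $\kappa=20/7$, OBLR-PO collapses from $0.45$ to $0.10$.*

For $G=8$ and $\kappa=20/7$, part (a) gives collapse from $0.64$ to an arbitrarily small accuracy. On each of these problems, either module alone reaches accuracy one almost surely, by Theorem 3.

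> **Takeaway 1.** The baseline limits how far the learning rate may react to the current batch. For the variance-optimal baseline, the limit becomes tighter as groups grow.

Appendix A.3 proves both theorems.

### 4.4 Optimal Baseline for a Given Band

A band with $\kappa>1$ is safe exactly for the baselines with $\Lambda\le\lambda=1/(\kappa-1)$. We now minimize variance over this class. Fix a query and a parameter at which no score vanishes, write $p=p_q$, and let $g$ be the group gradient. Put
$$V(x)=\mathbb E[s(R-x)^2]-\|\nabla p\|^2,\qquad V_\lambda=\min_{p-\lambda(1-p)\,\le\, x\,\le\, p+\lambda p}V(x).$$

**Theorem 7 (Least Safe Variance).** *For every $G$, every baseline rule with $\Lambda\le\lambda$ satisfies $G\operatorname{tr}\operatorname{Var}(g)\ge V_\lambda$. For the clamped baseline $b^\lambda$, we have $G\operatorname{tr}\operatorname{Var}(g)\to V_\lambda$ as $G\to\infty$.*

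> **Takeaway 2.** A learning rate clamped to ratio $\kappa$ should be paired with a baseline clamped at $\lambda=1/(\kappa-1)$.

Appendix A.4 gives the proof.

## 5 Methodology

The repair adds one operation to OBLR-PO and needs no further gradient computation.

**Algorithm 1 (OBLR-PO with a Clamped Baseline).** Set $\lambda=\eta_{\min}/(\eta_{\max}-\eta_{\min})$. At each step:

1. Sample the groups and compute their rewards and squared score norms.
2. Compute $m_i$ and $b_i^{\rm opt}$, and form $b_i^\lambda$ by (1).
3. Form the group gradients from the advantages $R_i-b_i^\lambda$.
4. Choose $\eta_t$ by the SNR rule and set $\theta_{t+1}=\theta_t+\eta_t\hat g_t$.

The gradient estimator remains unbiased, and Theorem 3 applies. If the values $s_j$ in a group differ by a factor of at most $1+\lambda$, then each weight in $b_i^{\rm opt}$ is at most $(1+\lambda)/(G-1)$ and the clamp is inactive. For the published band this factor is $20/13$.

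One can instead delay the rate by one batch, as in [10]. Then (4), and hence Theorem 3, holds for every baseline, but the rate no longer responds to the batch that it scales.

## 6 Conclusion and Limitations

A variance-reducing baseline and a batch-dependent learning rate can each converge alone and still fail together. On monotone problems, the condition $(\kappa-1)\Lambda\le1$ decides exactly when convergence is guaranteed, and the clamped baseline meets it with the least asymptotic variance.

The negative results are worst-case statements. The constructed policies have rare large scores and depend on $N$, and we make no claim that collapse occurs in the experiments of [1], which also use gradient clipping and a small KL penalty. We show that the SNR rule attains the threshold as $N$ grows, so its own threshold at a fixed $N$ may be larger. Sharpness is proved for binary rewards without regularization, and Theorem 4 gives only a sufficient condition.

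## Appendix A: Proofs for Section 4

Throughout, $\bar b=\mathbb Eb_1$, so that $\mathbb E\bar A=p-\bar b$. We write $\mathbb E_t$ for expectation given the history before batch $t$.

### A.1 Proofs for Section 4.1

**Lemma A.1.** *If $b$ is not RLOO, then $\bar b\ne p$ for some finitely supported law with $0<p<1$.*

*Proof.* We use Halmos's polynomial argument [15]. Let $n=G-1$ and $f=b-m$, and choose pairs $z_1,\dots,z_n$ with $f(z_1,\dots,z_n)\ne0$. Both rewards occur among them, since $f$ vanishes when all rewards agree.

Under the law $\sum_it_i\delta_{z_i}$, the mean of $f$ is a homogeneous polynomial in $t$. By symmetry, its coefficient of $t_1\cdots t_n$ is $n!f(z_1,\dots,z_n)\ne0$. The polynomial therefore cannot vanish on the whole open simplex. ∎

**Proof of Theorem 1.** Since $\sum_im_i=\sum_iR_i$, we have $\bar A=\frac1G\sum_i(m_i-b_i)$. Also $\mathbb Em_i=p$. Hence any rule satisfying
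$$-\lambda(1-m_i)\le b_i-m_i\le\lambda m_i$$
has $\Lambda\le\lambda$. This applies to $b^\lambda$.

It also applies to every rule with $\lambda=G-2$. Indeed, $b_i\le\max_{j\ne i}R_j\le(G-1)m_i$, and likewise $1-b_i\le(G-1)(1-m_i)$. In particular $b^{G-2}=b^{\rm opt}$. Lemma A.1 gives $\Lambda>0$ for every rule other than RLOO.

For the lower bound on $\Lambda(b^\lambda)$, let $s=r$ on correct responses and $s=1$ on incorrect ones. If exactly one of the other responses is correct, then $b_i^\lambda\to(1+\lambda)/(G-1)$ as $r\to\infty$. Therefore $\liminf_{r\to\infty}\bar b\ge(1+\lambda)p(1-p)^{G-2}$. Letting $p\to0$ gives
$$\Lambda(b^\lambda)\ge\sup_P\frac{\bar b-p}{p}\ge\lambda.\tag{5}$$
∎

**Proof of Theorem 2.** Fix a query and put $X=\langle w,S\rangle$ and $Y=\frac1G\sum_iA_iX_i$. Since $\mathbb EX=0$,
$$\mu:=\mathbb EY=\mathbb E[RX]=p(1-p)\big(\mathbb E[X|R=1]-\mathbb E[X|R=0]\big)\ge\gamma p(1-p).\tag{6}$$
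Let $x_0$ be the largest value of $X$ on incorrect responses and $x_1\ge x_0+\gamma$ the smallest on correct ones. Correct responses have $A_i\ge0$ and incorrect ones have $A_i\le0$. Thus $Y\ge x\bar A$ for every $x\in[x_0,x_1]$. There are three cases.

- If $x_0\le0\le x_1$, then $Y_-=0$.
- If $x_0>0$, then $\mathbb EY_-\le\Lambda px_0$ and $\mu\ge p(x_0+\gamma)$.
- If $x_1<0$, then $\mathbb EY_-\le\Lambda(1-p)|x_1|$ and $\mu=-\mathbb E[(1-R)X]\ge(1-p)(|x_1|+\gamma)$.

In each case $\mathbb EY_-\le\Lambda\big(\mu-\gamma p(1-p)\big)$. Every rate in the band satisfies $\eta Y\ge\eta_{\min}\big(Y-(\kappa-1)Y_-\big)$ pointwise, so
$$\mathbb E[\eta Y]\ge\eta_{\min}\Big[\big(1-(\kappa-1)\Lambda\big)\mu+(\kappa-1)\Lambda\,\gamma p(1-p)\Big].$$
Averaging over queries and groups gives (3). Substituting (6) gives (4). ∎

### A.2 Proofs for Section 4.2

Call a batch *mixed* if some group contains both rewards. Other batches leave $\theta$ unchanged. Put $h_t=\mathbb E_q[p_q(1-p_q)]$, evaluated at $\theta_t$. A union bound over the events $R_i\ne R_1$ in each group shows that batch $t$ is mixed with conditional probability at most $2NGh_t$.

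**Proof of Theorem 3 under Assumption 1.** Let $u_t=\langle w,\theta_t\rangle$, $\Delta_t=u_{t+1}-u_t$ and $K=\eta_{\max}B$. Then $|\Delta_t|\le K$. By the preceding bound and (4),
$$\mathbb E_t\Delta_t^2\le2NGK^2h_t,\qquad \mathbb E_t\Delta_t\ge\eta_{\min}\gamma_ah_t\quad\text{whenever }u_t\ge a.\tag{7}$$
In particular $u_t$ is a submartingale.

We first show that $\inf_tu_t>-\infty$ almost surely. When stopped on first exceeding an integer $n$, the process is bounded above and so converges to a finite limit. Hence $u_t$ converges almost surely on $\{\sup_t u_t<\infty\}$.

For the other event, (7) and $e^x\le1+x+x^2$ for $|x|\le1$ give a constant $\xi>0$ with $\mathbb E_te^{-\xi\Delta_t}\le1$ whenever $u_t\ge0$. After first exceeding $n$, the process therefore returns below zero with probability at most $e^{-\xi n}$. Letting $n\to\infty$ shows that $\{\sup_t u_t=\infty,\ \inf_t u_t=-\infty\}$ is a null event.

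Now work on $\{\inf_tu_t\ge a\}$ for an integer $a$. By (6), the derivative of $\operatorname{logit}p_q$ along $w$ is at least $\gamma_a$ on the half-space. Integrating from its boundary, where $p_q\ge\gamma_a$, gives
$$\gamma_a\big(1-J(\theta_t)\big)\le h_t\le1-J(\theta_t)\le\gamma_a^{-1}e^{-\gamma_a(u_t-a)}.\tag{8}$$
Let $H_T=\sum_{t<T}h_t$. If $H_T$ is bounded, both claims follow from (8).

Otherwise, the martingale part of $u_T$ has conditional variance $O(H_T)$, so it is $o(H_T)$ by the martingale strong law. Thus $u_T\ge\frac12\eta_{\min}\gamma_aH_T$ eventually. By (8), $J(\theta_T)\to1$, and $h_T\le e^{-\zeta H_T}$ eventually for some $\zeta>0$. The sequence $e^{\zeta H_T}$ then has bounded increments. Hence $H_T=O(\log T)$, and (8) gives the rate. ∎

**Proof of Theorem 3 under Assumption 2.** We rescale the path and apply a chain rule along its limit, a device used in [16].

There are almost surely infinitely many mixed batches, since $0<p<1$ and $\theta$ is constant between them. Let $\theta_n$ now denote the iterate after $n$ mixed batches. By (4), the drift along $w$ conditional on a mixed batch is at least $d_0=\eta_{\min}\gamma/(2NG)$. Increments are bounded, so almost surely $\langle w,\theta_n\rangle-d_0n$ is a nondecreasing sequence plus $o(n)$.

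Given the rewards, each response is drawn from the policy conditioned on its reward class. By Borel–Cantelli, for all large $n$ the $n$th mixed batch contains no response whose probability within its class is below $n^{-2}$. Fix a sample path with both properties.

Write $\theta_n=\theta_0+\sum_oz_n(o)\phi(o)$, where $z_0=0$ and the increment of $z_n(o)$ is
$$\frac{\eta}{NG}\sum_iA_i\big(\mathbf 1\{o_i=o\}-\pi(o)\big).$$
These increments are bounded and sum to zero over $o$. Their sum over correct responses is $\frac\eta{NG}\sum_iA_i(R_i-p)\in[0,\eta_{\max}]$.

By Arzelà–Ascoli, every sequence $n\to\infty$ has a subsequence along which $z_{\lfloor n\tau\rfloor}/n$ converges uniformly on $[0,1]$ to a Lipschitz function $z(\tau)$. Put
$$\vartheta(\tau)=\sum_oz(\tau,o)\phi(o),\qquad M_r(\tau)=\max_{F(o)=r}\langle\vartheta(\tau),\phi(o)\rangle.$$
At almost every $\tau\in(0,1)$ these functions are differentiable and $\langle w,\dot\vartheta\rangle\ge d_0$. Consider a response $o$ at such a time.

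- If $o$ does not attain the maximum in its class, its within-class probability near time $n\tau$ is exponentially small in $n$. It is then never sampled there, so $\dot z(\tau,o)=0$.
- If $o$ attains the maximum, the nonnegative function $M_{F(o)}-\langle\vartheta,\phi(o)\rangle$ vanishes at $\tau$. So $\langle\dot\vartheta,\phi(o)\rangle=\dot M_{F(o)}$.

Consequently
$$d_0^2\le\|\dot\vartheta\|^2=\Big(\sum_{F(o)=1}\dot z(\tau,o)\Big)(\dot M_1-\dot M_0),$$
where the first factor lies in $[0,\eta_{\max}]$. Integration gives $M_1(1)-M_0(1)\ge d_0^2/\eta_{\max}$. The left side is the limit of $\operatorname{logit}p(\theta_n)/n$ along the subsequence. The original sequence was arbitrary, so $p(\theta_n)\to1$. ∎

**Proof of Theorem 4.** Let $w_t=\theta^*-\theta_t$ and $\nu_t=\mathbb E_q\operatorname{Var}_o\langle w_t,\phi\rangle$. For each query, $R$ equals $\beta\langle w_t,S\rangle$ plus a constant. So $w_t$ orders every binary reward $\mathbf 1\{R>r\}$ with margin zero.

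The advantages of $b^{\rm opt}$ are linear in the rewards and vanish for constant rewards. We may therefore apply (3) to each $\mathbf 1\{R>r\}$, with the same rate $\eta_t$, and integrate over $r$. Queries on which the indicator is constant contribute zero to both sides. This gives
$$\mathbb E_t[\eta_t\langle w_t,\hat g_t\rangle]\ge\underline\eta\,\mathbb E[R\langle w_t,S\rangle]=\underline\eta\,\beta\nu_t.$$
Since $A_1^2\le\sum_{j\ge2}(R_1-R_j)^2$, we also have $\mathbb E_t\|\hat g_t\|^2\le2GB^2\beta^2\nu_t$. Hence
$$\mathbb E_t\|w_{t+1}\|^2\le\|w_t\|^2-2\beta\big(\underline\eta-\beta GB^2\eta_{\max}^2\big)\nu_t.$$
Almost surely, $w_t$ is bounded and $\sum_t\nu_t<\infty$. Boundedness keeps all response probabilities away from zero. Thus $\langle w_t,\phi(q,o)-\phi(q,o')\rangle\to0$ for all $q,o,o'$, which proves the claim. ∎

### A.3 Proofs for Section 4.3

We first construct a distribution whose score is usually equal to one, at every value of its parameter.

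**Lemma A.2.** *For each $\epsilon\in(0,1)$ there is a family of positive distributions $\rho_x$ on a finite set, smooth and 1-periodic in $x\in\mathbb R$, such that $W=1-\partial_x\log\rho_x$ satisfies, for every $x$,*
$$W\ge0,\qquad\mathbb E_{\rho_x}W=1,\qquad\rho_x(W>0)\le\epsilon.$$

*Proof.* Take a finite smooth partition of unity $\{\chi_a\}$ on $\mathbb R/\mathbb Z$, with each $\chi_a$ nonzero and supported in an arc of length $\epsilon/4$. Define
$$\rho_x(a)=\frac1{e-1}\int_0^1e^y\chi_a(x-y)\,dy.$$
These numbers are positive and sum to one. Integration by parts gives $\partial_x\rho_x(a)=\rho_x(a)-\chi_a(x)$. So $W=\chi_a(x)/\rho_x(a)$ is nonnegative with mean one.

If $\chi_a(x)>0$, the integrand vanishes unless $y$ is within $\epsilon/4$ of $0$ or $1$. Such $a$ have total probability at most $\frac e{e-1}\cdot\frac\epsilon2\le\epsilon$. ∎

**The construction.** Fix a finitely supported law $P$ with atoms $(r_k,s_k)$, in which both rewards occur. Let $P_p$ have success probability $p$ and the same conditional laws given the reward. Put $\sigma_k=(2r_k-1)\sqrt{s_k}$. For $\theta=(u,v)$ and $\omega\in(0,1)$, define $p=p(u)$ by
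$$\operatorname{logit}p(u)=\ell(u):=\operatorname{logit}p_*+\log(1+e^{\omega u}).$$
A response is a pair $(k,a)$. It has reward $r_k$ and probability
$$\pi_\theta(k,a)=P_{p(u)}(k)\,\rho_{x_k}(a),\qquad x_k=\sigma_kv+(1-r_k)(1-\epsilon)\ell(u).$$
Then $J=p(u)$ increases from $p_*$ to $1$, and $\log\pi_\theta$ has bounded first and second derivatives. The score is
$$S=\big(\ell'(u)X,\ \sigma_k(1-W)\big),\qquad X=1-p-(1-R)\big(\epsilon+(1-\epsilon)W\big).$$
The vector $(1,0)$ orders the responses with margin $\epsilon\ell'(u)$. Since $\ell'$ is positive and increasing and $p>p_*$, Assumption 1 holds.

From now on, $\bar A$ is the mean advantage over the whole batch. The update of $u$ is $\ell'(u)\,\eta Y$, where
$$Y=\frac1{NG}\sum_iA_iX_i=(1-p)\bar A+\frac1{NG}\sum_i(1-R_i)\,b_i\big(\epsilon+(1-\epsilon)W_i\big).\tag{9}$$

The *mirror construction* instead uses $x_k=\sigma_kv-r_k(1-\epsilon)\ell(u)$. It has $X=-p+R(\epsilon+(1-\epsilon)W)$, the same accuracy and margin, and
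$$Y=-p\bar A+\frac1{NG}\sum_iR_i(1-b_i)\big(\epsilon+(1-\epsilon)W_i\big).\tag{10}$$
In both constructions $\mathbb EY=p(1-p)$.

**Lemma A.3.** *Let $p_*<p_0<p_1<1$ and fix $\epsilon$. Suppose there is $d>0$ such that, for all small $\omega$, $\mathbb E_t[\eta Y]\le-d$ whenever $p(u_t)\le p_1$. Then the algorithm collapses from $p_0$ to $p_*$.*

*Proof.* Choose $K\ge d$ with $|\eta Y|\le K$, independently of $\omega$. Let $y_t=\omega u_t$ and $\varphi(y)=e^y/(1+e^y)$. Then $y_{t+1}-y_t=\omega^2\varphi(y_t)\eta Y$. Put $\xi=d/(2K^2\omega^2)$. While $p\le p_1$, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E_te^{\xi y_{t+1}}\le e^{\xi y_t}\Big(1-\frac{d^2}{4K^2}\varphi(y_t)\Big).$$
The levels $y_0<y^*$ that correspond to $p_0$ and $p_1$ do not depend on $\omega$. By the maximal inequality for nonnegative supermartingales, $y_t$ ever exceeds $y^*$ with probability at most $e^{-\xi(y^*-y_0)}$. This tends to zero with $\omega$.

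Summing the stopped supermartingale inequality shows that $\sum_te^{\xi y_t}\varphi(y_t)<\infty$ almost surely on the complementary event. On that event $y_t\to-\infty$, and so $J(\theta_t)\to p_*$. ∎

An *ideal batch* consists of $NG$ independent types $k\sim P_p$ with scalar scores $\sigma_k$. Write $\mathbb E^\circ$ for its expectation and $\bar b=\mathbb E^\circ b_1$. Ideal expectations are polynomials in $p$.

**Lemma A.4.** *Use the SNR rule with $N$ fixed. As $(\epsilon,\omega)\to0$, uniformly in $\theta$,*
$$\mathbb E[\eta Y]=(1-p)\big(\mathbb E^\circ[\eta\bar A]+\eta_{\min}\bar b\big)+o(1).\tag{11}$$
*In the mirror construction, $\mathbb E[\eta Y]=p\big(-\mathbb E^\circ[\eta\bar A]+\eta_{\min}(1-\bar b)\big)+o(1)$.*

*Proof.* Couple the real and ideal batches through their types. With probability at least $1-NG\epsilon$, all $W_i$ vanish. Each score is then within $\omega$ of $(0,\sigma_k)$. There are finitely many type configurations, so on this event the advantages and group gradients converge uniformly to their ideal values.

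The product $\eta\bar A$ converges as well. Indeed, (2) is continuous unless all ideal group gradients vanish. In that case all ideal advantages vanish, because every term $A_i\sigma_{k_i}$ is nonnegative. Thus $\mathbb E[\eta\bar A]=\mathbb E^\circ[\eta\bar A]+o(1)$ and $\mathbb Eb_1=\bar b+o(1)$.

By symmetry, the remaining part of (9) contributes $\mathbb E[\eta(1-R_1)b_1W_1]+o(1)$. Define
$$\mathcal E=\{W_i=0\text{ for all }i\ne1,\ \ W_1\ge\epsilon^{-1/2},\ \ b_1\ge\epsilon^{1/4}\}.$$
Lemma A.2 and independence give
$$\mathbb E[b_1W_1\mathbf 1_{\mathcal E^c}]\le NG\epsilon+\epsilon^{1/2}+\epsilon^{1/4}.$$
On $\mathcal E\cap\{R_1=0\}$, the second coordinate of $A_1S_1$ has absolute value at least $\epsilon^{1/4}(\epsilon^{-1/2}-1)\min_k|\sigma_k|$, which tends to infinity. All other terms $A_iS_i$ stay bounded. Hence $N\alpha\to1$ and $c\to0$, so $\eta=\eta_{\min}$ on this event once $\epsilon$ is small.

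Finally, $b_1$ is independent of the first response, so $\mathbb E[(1-R_1)b_1W_1]=(1-p)\mathbb Eb_1$. This proves (11). For (10), apply the same argument with $R_1$ and $1-b_1$ in place of $1-R_1$ and $b_1$. ∎

By Lemma A.3, it remains to make the limiting drift negative on a compact interval $[p_*,p_1]$.

**Proof of Theorem 5.** (a) Take $\eta=\eta_{\max}$ when the first coordinate of $\hat g$ is negative, and $\eta=\eta_{\min}$ otherwise. Then
$$\mathbb E[\eta Y]=\eta_{\min}\big(p(1-p)-(\kappa-1)\mathbb EY_-\big).$$
Restricting to batches in which all $W_i$ vanish gives $\mathbb EY_-\ge(1-p)\mathbb E^\circ\bar A_--o(1)$ in (9), and $\mathbb EY_-\ge p\,\mathbb E^\circ\bar A_+-o(1)$ in (10).

Since $(\kappa-1)\Lambda>1$, some law $P$ satisfies $(\kappa-1)\mathbb E^\circ\bar A_->p$ or $(\kappa-1)\mathbb E^\circ\bar A_+>1-p$. By continuity the inequality persists on an interval of $p$. The corresponding construction has uniformly negative drift there for small $\epsilon$ and $\omega$.

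(b) Lemma A.1 gives a law $P$ and a compact interval in $(0,1)$ on which $\bar b-p$ has a fixed nonzero sign. On this interval the ideal group gradients are bounded nonnegative scalars, with mean bounded away from zero. As $N\to\infty$, Chebyshev's inequality shows that $\alpha$ exceeds a positive constant with probability tending to one, uniformly in $p$. By (2), $\eta\to\eta_{\max}$ in probability. The two limiting drifts in Lemma A.4 therefore tend to
$$\eta_{\min}(1-p)\big(\bar b-\kappa(\bar b-p)\big)\quad\text{and}\quad\eta_{\min}\,p\big(1-\bar b-\kappa(p-\bar b)\big).\tag{12}$$
For large $\kappa$, one of them is negative throughout the interval.

(c) The first expression in (12) is negative exactly when $(\kappa-1)(\bar b-p)>p$. By (5), some law satisfies this whenever $(\kappa-1)\lambda>1$. ∎

**Proof of Theorem 6.** (a) Choose $p_1\in(p_0,1)$ at which the hypothesis still holds. Let $s=r$ on correct responses and $s=1$ on incorrect ones. As $r\to\infty$, uniformly on $[p_*,p_1]$,
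$$\frac{\bar b}{p}\to\frac{1-(1-p)^{G-1}}p=\sum_{j=0}^{G-2}(1-p)^j>\frac\kappa{\kappa-1}.$$
For large $r$, the first expression in (12) is therefore negative on $[p_*,p_1]$.

(b) Take $r=9$, so the ideal scores are $3$ and $-1$. Consider a group with $k$ correct responses, $1\le k\le7$. Its advantages are $\frac{8-k}{8k-1}$ on correct responses and $-\frac{9k}{8k+7}$ on incorrect ones, and their sum is negative. Its gradient is $y_k/8$, where
$$y_k=k(8-k)\Big(\frac3{8k-1}+\frac9{8k+7}\Big).$$
Substitution gives $y_k/3-y_k^2/36\ge\psi_k$, with the following values.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $y_k$ (rounded) | 0 | 7.2 | 7.096 | 6.311 | 5.241 | 4.026 | 2.730 | 1.382 | 0 |
| $\psi_k$ | 0 | 0.96 | 0.96 | 0.96 | 0.96 | 0.89 | 0.70 | 0.40 | 0 |

Let $k_j$ be the count in group $j$, and let $\Psi(p)=\mathbb E\psi_k$ for $k\sim{\rm Bin}(8,p)$. The inequality $a^2/b\ge a/3-b/36$ gives $32\alpha\ge\sum_j\psi_{k_j}$. The denominator in the second expression for $c$ in (2) is at most $31$, so $c\ge(32\alpha-1)/31$. Also $\eta\ge\eta_{\max}c$.

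Conditional on any first group that contains both rewards, the mean of $\eta$ is therefore at least
$$\eta_{\max}\frac{0.4+31\Psi(p)-1}{31}\ge\eta_{\max}\big(\Psi(p)-0.02\big).$$
Every group has a nonpositive advantage sum, so symmetry between groups yields
$$\mathbb E^\circ[\eta\bar A]\le-\eta_{\max}\big(\Psi(p)-0.02\big)(\bar b-p).$$

Next, with $j\sim{\rm Bin}(7,p)$ and $j'\sim{\rm Bin}(6,p)$, Jensen's inequality gives
$$\bar b=\mathbb E\frac{9j}{8j+7}=63p\,\mathbb E\frac1{8j'+15}\ge\frac{63p}{48p+15}.$$
Thus $1-p/\bar b\ge\frac{16}{21}(1-p)$. The limiting drift in (11) is negative provided that
$$\big(\Psi(p)-0.02\big)(1-p)>\frac{21}{16}\cdot\frac7{20}=0.459375.\tag{13}$$

We have $\Psi(0.1)>0.546$ and $\Psi(0.45)>0.91$, so the left side of (13) exceeds $0.47$ at both points. The sequence $\psi_k$ is concave, and hence so is its Bernstein polynomial $\Psi$. The left side of (13) is therefore a product of positive concave functions on $[0.1,0.45]$. It is log-concave and takes its minimum at an endpoint.

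By continuity, (13) holds on $[0.1,p_1]$ for some $p_1>0.45$. Lemmas A.3 and A.4 complete the proof. ∎

### A.4 Proof for Section 4.4

**Proof of Theorem 7.** Write
$$Gg=\sum_i(R_i-\bar b)S_i-Z,\qquad Z=\sum_i(b_i-\bar b)S_i.$$
For every $j$ we have $\mathbb E[Z\,|\,o_j]=0$. The term $i=j$ vanishes because $b_j$ is independent of $o_j$. Each other term vanishes because $S_i$ has mean zero and is independent of $(b_i,o_j)$. The two sums are thus uncorrelated, and
$$G\operatorname{tr}\operatorname{Var}(g)=V(\bar b)+\frac1G\mathbb E\|Z\|^2.\tag{14}$$
If $\Lambda\le\lambda$, then $\mathbb E\bar A=p-\bar b$ forces $\bar b\in[p-\lambda(1-p),\,p+\lambda p]$. This proves the lower bound.

Now take $b=b^\lambda$. The values of $s$ are bounded above and away from zero, so changing one response changes $b_i^{\rm opt}$, $m_i$ and hence $b_i^\lambda$ by $O(1/G)$. The Efron–Stein inequality gives $\operatorname{Var}(b_i)=O(1/G)$. The diagonal terms of $\mathbb E\|Z\|^2$ therefore sum to $O(1)$.

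Conditional on $o_3,\dots,o_G$, the cross term between responses 1 and 2 equals
$$\big\langle\mathbb E_{o_2}[b_1S_2],\ \mathbb E_{o_1}[b_2S_1]\big\rangle.$$
Each factor has norm $O(1/G)$, because scores have mean zero and the baseline varies by $O(1/G)$. Hence $\mathbb E\|Z\|^2=O(1)$.

By the law of large numbers and bounded convergence, $\bar b$ tends to the projection of $\mathbb E[sR]/\mathbb E[s]$ onto $[p-\lambda(1-p),\,p+\lambda p]$. This point minimizes the quadratic $V$ on that interval, so (14) converges to $V_\lambda$. ∎
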